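# Maximizing the Correlation on Bipartite and χ-Colorable Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In MaxCorr one clusters a graph with $+$ and $-$ edges so as to maximize the weight of agreements minus the weight of disagreements. Katzelnick and Schwartz [APPROX 2020] gave a 0.254-approximation for bipartite graphs. We improve both the factor and the class of graphs: we obtain 0.297 for bipartite graphs and 0.266 for all 3-colorable graphs, without being given a coloring. For a large number $\chi$ of colors we determine the best possible factor. It is $1/(4\ln\chi-10\ln\ln\chi\pm O(1))$, and the matching bound is an NP-hardness result. Our algorithms output at most three clusters, and they also improve the known guarantees when the number of clusters is bounded.

**Keywords and phrases** Correlation Clustering, Grothendieck's Inequality, Approximation, Hardness

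## 1 Introduction

Correlation Clustering, introduced by Bansal, Blum and Chawla [4], asks for a partition of a set of objects that fits pairwise judgments of similarity. The input is a weighted graph $G=(V,E)$ whose edges are labeled $+$ or $-$. We write $A_{u,v}$ for the weight of the edge $(u,v)$ multiplied by its sign. For a partition $\mathcal C$ of $V$ into clusters, define

$$W\triangleq\sum_{(u,v)\in E}A_{u,v},\qquad \mathrm{In}(\mathcal C)\triangleq\sum_{(u,v)\in E:\ \mathcal C(u)=\mathcal C(v)}A_{u,v},\qquad \mathrm{Corr}(\mathcal C)\triangleq2\,\mathrm{In}(\mathcal C)-W .$$

Thus $\mathrm{Corr}(\mathcal C)$ is the weight of the correctly classified edges minus the weight of the others. MaxCorr is the problem of maximizing it, and Max-$k$-Corr is the version that allows at most $k$ clusters. We treat MaxCorr as the case $k=\infty$, with $1/k=0$.

Max-2-Corr is the problem of maximizing a quadratic form over $\{\pm1\}^V$. Charikar and Wirth [9] showed that an $\alpha$-approximation for it gives an $\alpha/(2+\alpha)$-approximation for MaxCorr. On bipartite graphs, Grothendieck's inequality [2, 19] then yields 0.219. Katzelnick and Schwartz [16] raised this to 0.254 by applying Krivine's method to a rounding with two hyperplanes, and remarked that tuning a parameter gives about 0.2551. We know of no later improvement.

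**Beyond Bipartite Graphs**

On other graphs, the best guarantees we know of come from the reduction of [9]. Their quality is governed by the Grothendieck constant $K(G)$, the integrality gap of the semi-definite relaxation of Max-2-Corr on $G$. Alon et al. [1] proved that $K(G)=O(\log\vartheta(\bar G))$. Here $\vartheta(\bar G)$ is the Lovász number of the complement, which is at most the chromatic number.

A recent preprint [22], improving on [1, 7], shows that $K(G)<1.9254$ for 3-colorable graphs, and that $K(G)\le2\ln\chi-\ln\ln\chi+O(1)$ when $\vartheta(\bar G)\le\chi$. For MaxCorr these bounds give 0.206 and $1/(4\ln\chi-2\ln\ln\chi+O(1))$, respectively.

### 1.1 Our Results

As in [16], the algorithms are randomized and their guarantees hold in expectation.

▶ **Theorem 1.** *MaxCorr has a polynomial-time 0.297-approximation on bipartite graphs and a polynomial-time 0.266-approximation on 3-colorable graphs. More generally, the factors in the last row of Table 1 are achieved on all graphs with $\vartheta(\bar G)\le\chi$. The algorithm needs no coloring and outputs at most three clusters.*

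**Table 1** Approximation for MaxCorr on $\chi$-colorable graphs.

| $\chi$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| previous | 0.255 [16] | 0.206 [9, 22] | 0.196 [9, 22] | 0.189 [9, 22] |
| this work | **0.297** | **0.266** | **0.246** | **0.232** |

In particular, our factor for 3-colorable graphs exceeds the previous factor for bipartite graphs. The same algorithm applies to Max-$k$-Corr.

**Table 2** Approximation for Max-$k$-Corr on bipartite graphs.

| $k$ | 3 | 4 | 5 | 6 | 10 |
|---|---|---|---|---|---|
| previous [16] | 0.397 | 0.348 | 0.32 | 0.309 | 0.285 |
| this work | **0.432** | **0.388** | **0.366** | **0.352** | **0.328** |

Our second theorem determines how the guarantee must decay with the number of colors. It gives the reciprocal of the optimal factor up to an additive constant.

▶ **Theorem 2.** *There are absolute constants $C$ and $\chi_0$ such that the following holds for every integer $\chi\ge\chi_0$ and every $k\in\{2,3,\dots,\infty\}$. Let*
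$$\Lambda\triangleq(1-1/k)(4\ln\chi-10\ln\ln\chi).$$

1. *Max-$k$-Corr has a polynomial-time $1/(\Lambda+C)$-approximation on graphs with $\vartheta(\bar G)\le\chi$.*
2. *Achieving a $1/(\Lambda-C)$-approximation on $\chi$-colorable graphs is NP-hard, even if a coloring is given.*

The algorithm is analyzed against the semi-definite relaxation. Hence the case $k=2$ also sharpens the bound of [22] to $K(G)\le2\ln\chi-5\ln\ln\chi+O(1)$. We do not determine the optimal factor for small $\chi$ (see Remark 15).

### 1.2 Our Techniques

Since the weights have both signs, we want the probability that an edge lies inside a cluster to be an exactly affine function of the corresponding inner product. Krivine's method [19], also used in [16], achieves this by applying the inverse of the rounding's collision probability to the inner products before rounding.

For Theorem 1 we apply the method to the Frieze–Jerrum rounding into three clusters [11]. Its collision probability has derivative $9/(8\pi)$ at the origin, compared with $1/\pi$ for the rounding of [16]. We have no closed form for its inverse, so we construct the inverse as a fixed point in a space of power series and bound all its coefficients at once. Following [7, 22], a vector coloring replaces the bipartition.

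For large $\chi$ we start from the truncated Gaussian rounding of [1, 9]. Truncation creates a nonlinear error, which those analyses subtract from the objective. We cancel it instead. A truncated value usually lies well inside $[-1,1]$, and we use the remaining room to add random signs whose correlation on each edge is exactly opposite to the error. This allows a lower truncation level.

The hardness result shows that this level is optimal. Cluster indicators are non-negative, while a nearly Gaussian linear function is sometimes negative. Hence a clustering that does not encode a Label Cover solution must have a nonlinear part, which our instance penalizes. Treating the $\chi$ color classes differently recovers only a $1/(\chi-1)$ fraction of the maximum penalty.

### 1.3 Related Work

Krivine's bound on Grothendieck's constant is not tight [6], and the constant is now known to be below 1.7799 [21]. This does not change the first three digits of the factor 0.219. The constant $9/(8\pi)$ appears in the work of Khot and Naor on kernel clustering [17], whose propeller conjecture was recently proved [15, 20]. García-Soriano and Miyauchi [12] use Frieze–Jerrum rounding to obtain a 0.7818-approximation for maximizing agreements.

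Hardness of quadratic programs on general graphs was studied in [3, 18]. Our reduction uses the Smooth Label Cover framework of Guruswami et al. [14] and Briët, Regev and Saket [8]. Quadratic forms that reward the linear part of a function and penalize the rest were used by Khot and O'Donnell [18] and, within this framework, by Bhattiprolu, Lee and Tulsiani [5].

## 2 A Semi-Definite Relaxation for MaxCorr and Max-k-Corr

A *correlation matrix* is a positive semi-definite matrix in $\mathbb R^{V\times V}$ with unit diagonal. We use the same program for every $k$:

$$\mathrm{SDP}\triangleq\max\Big\{\sum_{(u,v)\in E}A_{u,v}X_{u,v}\ :\ X\text{ is a correlation matrix}\Big\}.\tag{1}$$

Up to an affine change of the objective, this is the relaxation of [16] without its lower bounds on the inner products. Let $\mathrm{OPT}_k$ denote the optimum of Max-$k$-Corr.

▶ **Lemma 3.** $\mathrm{OPT}_k\le U_k\triangleq2(1-1/k)\,\mathrm{SDP}-(1-2/k)W$.

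**Proof.** Map the clusters of an optimal solution to distinct unit vectors with pairwise inner product $-1/(k-1)$, or to orthonormal vectors if $k=\infty$. Let $X$ be the Gram matrix of the vertices. The indicator that $u$ and $v$ share a cluster equals $1/k+(1-1/k)X_{u,v}$. Hence $\mathrm{In}\le W/k+(1-1/k)\,\mathrm{SDP}$. ◀

A *$(q,s)$-rounding* is a procedure that, given a correlation matrix $X$, outputs a random clustering $\mathcal C$ with at most $q$ clusters such that

$$\Pr[\mathcal C(u)=\mathcal C(v)]=1/q+sX_{u,v}\qquad\forall(u,v)\in E.$$

▶ **Lemma 4.** *Suppose we have a $(2,s_2)$-rounding and a $(3,s_3)$-rounding, where $s_2>0$ and $0\le s_3\le1/3$. Then a mixture of them, applied to an optimal solution of (1), is feasible for Max-$k$-Corr and has expected value $c_kU_k$, where*

$$c_k\triangleq\frac{s_2}{(1-1/k)+3(1-2/k)(s_2-s_3)}.\tag{2}$$

**Proof.** Since $s_3\le1/3$, the denominator is at least $1/k+3(1-2/k)s_2>0$. Therefore $p\triangleq3(1-2/k)c_k$ lies in $[0,1]$. Use the second rounding with probability $p$ and the first otherwise. The output is feasible, because $p=0$ when $k=2$.

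The two roundings have expected values $2s_2\mathrm{SDP}$ and $2s_3\mathrm{SDP}-W/3$. By (2) we have $s_2-p(s_2-s_3)=(1-1/k)c_k$. The mixture therefore has expected value $2(1-1/k)c_k\mathrm{SDP}-pW/3=c_kU_k$. ◀

We now describe how the structure of $G$ is used. Let $\lambda\triangleq\chi-1\ge1$. The condition $\vartheta(\bar G)\le\chi$ means that some correlation matrix $Z$ has $Z_{u,v}=-1/\lambda$ on every edge (see [7]). A $\chi$-coloring gives such a matrix through the vertices of a regular simplex. Without a coloring, $Z$ can be found by semi-definite programming.

For a power series $f(t)=\sum_{n\ge0}f_nt^n$, define
$$\mathrm{cost}(f)\triangleq\sum_{n:f_n>0}f_n+\lambda\sum_{n:f_n<0}|f_n|.$$
The next lemma is Krivine's transformation in the form suited to vector colorings (compare [7, 22]).

▶ **Lemma 5.** *If $\mathrm{cost}(f)\le1$, then for every correlation matrix $X$ there is a correlation matrix $X^f$ with $X^f_{u,v}=f(X_{u,v})$ on every edge.*

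**Proof.** Write $f=f^+-f^-$, where $f^+$ collects the terms with positive coefficients. Let $f^\pm[X]$ denote entrywise application, and let $\circ$ be the entrywise product. Set
$$X^f\triangleq f^+[X]+\lambda\,Z\circ f^-[X]+(1-\mathrm{cost}(f))I.$$
Each summand is positive semi-definite by the Schur product theorem. The diagonal entries are 1, and the entry of an edge is $f^+(X_{u,v})-f^-(X_{u,v})$. ◀

We describe the algorithms in exact arithmetic. Appendix C treats numerical precision.

## 3 Approximation Algorithms for Few Colors

In this section we construct the two roundings required by Lemma 4 and prove Theorem 1.

### 3.1 Two Clusters

*Hyperplane rounding* of a correlation matrix $X$ samples $Y\sim N(0,X)$ and outputs $\sigma_v=\operatorname{sign}(Y_v)$. It is well known that $\mathbb E[\sigma_v]=0$ and $\mathbb E[\sigma_u\sigma_v]=\frac2\pi\arcsin X_{u,v}$. The following bound is due to Krivine [19] for $\chi=2$, and appears for general $\chi$ in [22, Proposition 6.2].

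▶ **Lemma 6.** *A $(2,s)$-rounding exists whenever $0<s\le1/2$ and*
$$B_2(s)\triangleq\tfrac12\big(\chi\sinh(\pi s)-(\chi-2)\sin(\pi s)\big)\le1.$$

**Proof.** Let $f(t)=\sin(\pi st)$. Its positive coefficients sum to $(\sinh\pi s+\sin\pi s)/2$, and the absolute values of its negative coefficients sum to $(\sinh\pi s-\sin\pi s)/2$. Thus $\mathrm{cost}(f)=B_2(s)$. Hyperplane rounding of $X^f$ gives the endpoints of an edge the same sign with probability $\frac12+\frac1\pi\arcsin f(X_{u,v})=\frac12+sX_{u,v}$. ◀

### 3.2 Three Clusters

*Frieze–Jerrum rounding* of $X$ samples independent $Y^1,Y^2,Y^3\sim N(0,X)$ and places $v$ in cluster $\arg\max_iY^i_v$. Its collision probability is known exactly.

▶ **Lemma 7** ([10, 13]). *Frieze–Jerrum rounding places $u$ and $v$ in the same cluster with probability $P(X_{u,v})$, where*
$$P(t)\triangleq\frac13+\frac3{4\pi^2}\Big(\arccos^2(-t)-\arccos^2(t/2)\Big).$$

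The main step is to invert $P$ with control over all the coefficients. The proof appears in Appendix A.

▶ **Lemma 8.** *There is a power series*
$$\rho(x)=2\pi\Big(x-x^2-\big(\tfrac{\pi^2}2-2\big)x^3+\big(\tfrac{5\pi^2}6-5\big)x^4+\sum_{n\ge5}R_nx^n\Big)$$
*such that $\sum_{n\ge5}|R_n|r^n\le10r^5$ for $0\le r\le2/15$. For every real $|x|\le2/15$ it satisfies $|\rho(x)|\le1$ and $P(\rho(x))=\frac13+\frac94x$.*

**Algorithm 1** Rounding into three clusters.

> **Input:** correlation matrices $X$ and $Z$, and a parameter $r$.
> 1. Let $f(t)\leftarrow\rho(rt)$.
> 2. Compute $X^f$ as in Lemma 5.
> 3. Return the Frieze–Jerrum rounding of $X^f$.

▶ **Lemma 9.** *Algorithm 1 is a $(3,9r/4)$-rounding whenever $0\le r\le2/15$ and*
$$B_3(r)\triangleq2\pi\big(r+3.225r^4+\lambda(r^2+2.935r^3+10r^5)\big)\le1.$$

**Proof.** We have $0<\pi^2/2-2<2.935$ and $0<5\pi^2/6-5<3.225$. Since $\lambda\ge1$, Lemma 8 gives $\mathrm{cost}(f)\le B_3(r)$, so Lemma 5 applies. An edge $(u,v)$ lies inside a cluster with probability $P(\rho(rX_{u,v}))=\frac13+\frac94rX_{u,v}$. ◀

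**Proof of Theorem 1.** Choose $s_2$ and $r$ from Table 3, whose remaining entries follow by substitution. The conditions of Lemmas 6 and 9 hold. By Lemmas 3 and 4, the output has expected value at least $c_\infty\mathrm{OPT}_\infty$, where $c_\infty=s_2/(1+3s_2-3s_3)$. ◀

**Table 3** Parameters for Theorem 1.

| $\chi$ | $s_2$ | $B_2(s_2)\le$ | $r$ | $B_3(r)\le$ | $s_3=9r/4$ | $c_\infty\ge$ |
|---|---|---|---|---|---|---|
| 2 | 0.2805 | 0.9998 | 0.1330 | 0.9992 | 0.29925 | 0.2972 |
| 3 | 0.2596 | 0.9995 | 0.1194 | 0.9994 | 0.26865 | 0.2668 |
| 4 | 0.2449 | 0.9995 | 0.1100 | 0.9989 | 0.24750 | 0.2468 |
| 5 | 0.2337 | 0.9999 | 0.1030 | 0.9997 | 0.23175 | 0.2323 |

### 3.3 Bounding the Number of Clusters

For Max-$k$-Corr only the mixing probability changes. Substituting the first row of Table 3 into (2) gives, for bipartite graphs,
$$c_k=\frac{0.2805\,k}{k-1-0.05625\,(k-2)}.$$
This proves Table 2. The other rows give guarantees for $\chi=3,4,5$ in the same way.

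## 4 Many Colors – Cancelling the Truncation Error

In this section and the next, $\chi$ is sufficiently large, and $O(\cdot)$ hides only absolute constants. Let $\varphi$ be the standard normal density, and define $T>0$ by
$$T^2\triangleq\lceil2\ln\chi-5\ln\ln\chi\rceil+4.$$
For large $\chi$ we have $T\ge4$ and $\ln\chi\le T^2\le2\ln\chi$. Also, $e^{T^2/2}$ lies between $e^2$ and $e^{5/2}$ times $\chi/(\ln\chi)^{5/2}$. Consequently,

$$7\chi\le T^5e^{T^2/2}\le70\chi\qquad\text{and}\qquad 2(1-1/k)T^2=\Lambda+O(1).\tag{3}$$

Let $h(y)\triangleq\max\{-1,\min\{1,y/T\}\}$ and $g(y)\triangleq1-|h(y)|$. Denote by $\hat h_n$ and $\hat g_n$ their coefficients in the orthonormal Hermite basis. Since $h$ is odd, $\hat h_0=0$. For jointly normal standard variables $Y,Y'$ with correlation $t$, the Hermite expansion gives
$$\mathbb E[h(Y)h(Y')]=\hat h_1^2t+D(t),\qquad\mathbb E[g(Y)g(Y')]=\Gamma(t),$$
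where $D(t)\triangleq\sum_{n\ge2}\hat h_n^2t^n$ and $\Gamma(t)\triangleq\sum_{n\ge0}\hat g_n^2t^n$. The series $D$ is the error we wish to cancel.

**Algorithm 2** Truncation with correction.

> **Input:** correlation matrices $X$ and $Z$.
> 1. Let $f(t)\leftarrow-\sin\big(\frac\pi2D(t)/\Gamma(t)\big)$, and compute $X^f$ as in Lemma 5.
> 2. Obtain signs $\sigma_v$ by hyperplane rounding of $X^f$.
> 3. Independently sample $Y\sim N(0,X)$, and set $F_v\leftarrow h(Y_v)+g(Y_v)\sigma_v$.
> 4. For each $v$ independently, choose $x_v\in\{\pm1\}$ with mean $F_v$.
> 5. Return the clusters $\{v:x_v=1\}$ and $\{v:x_v=-1\}$.

▶ **Lemma 10.** *Algorithm 2 is a $(2,s_2)$-rounding with $1/s_2=2T^2+O(1)$.*

**Proof.** We first show that $\mathrm{cost}(f)\le1$. Let $\|\cdot\|_1$ be the sum of the absolute values of the coefficients of a series. This norm is submultiplicative.

The quantity $\|D\|_1$ is the squared Gaussian $L_2$ distance from $h$ to the affine functions. Comparing $h$ with $y/T$, and using $\varphi(T+y)\le\varphi(T)e^{-Ty}$, gives
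$$\|D\|_1\le\frac2{T^2}\int_0^\infty y^2\varphi(T+y)\,dy\le\frac{4\varphi(T)}{T^5}.$$
By (3), $\pi\|D\|_1\le\sqrt{8\pi}/(7\chi)\le0.72/\chi$.

Since $|h(y)|\le|y|/T$, we have $1-1/T\le\hat g_0\le1$ and $\sum_{n\ge1}\hat g_n^2=\operatorname{Var}|h(Y)|\le1/T^2$. Thus
$$\|1-\Gamma\|_1\le1-(1-1/T)^2+1/T^2=2/T\le1/2.$$
It follows that $1/\Gamma=\sum_{j\ge0}(1-\Gamma)^j$ has norm at most 2, and so $\|\frac\pi2D/\Gamma\|_1\le0.72/\chi$. Therefore
$$\mathrm{cost}(f)\le\lambda\|f\|_1\le\chi\sinh(0.72/\chi)\le\sinh(0.72)<1.$$

Step 4 is well defined because $|F_v|\le|h(Y_v)|+g(Y_v)=1$. Fix an edge $(u,v)$ and let $t=X_{u,v}$. The argument of the sine in Step 1 lies in $[-\pi/2,\pi/2]$, so $\mathbb E[\sigma_u\sigma_v]=-D(t)/\Gamma(t)$. The signs have mean zero and are independent of $Y$. Hence
$$\mathbb E[x_ux_v]=\mathbb E[F_uF_v]=\hat h_1^2t+D(t)+\Gamma(t)\,\mathbb E[\sigma_u\sigma_v]=\hat h_1^2t.$$
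So the algorithm is a $(2,\hat h_1^2/2)$-rounding. Integration by parts gives $\hat h_1=\Pr[|Y_v|\le T]/T$, and this probability is at least $1-1/T^2$. Thus $2/\hat h_1^2=2T^2+O(1)$. ◀

**Proof of Theorem 2, part 1.** Assigning the vertices to three clusters uniformly and independently is a $(3,0)$-rounding. Combine it with Algorithm 2 by Lemma 4. Then
$$1/c_k=(1-1/k)/s_2+3(1-2/k)=\Lambda+O(1),$$
and Lemma 3 completes the proof. ◀

## 5 A Matching Hardness of Approximation

### 5.1 Smooth Label Cover

An instance of Smooth Label Cover consists of a regular graph $H$ on a vertex set $U$, together with a map $\pi_{e,v}:[n]\to[n']$ for every edge $e$ and each endpoint $v$ of $e$. A labeling $L:U\to[n]$ satisfies $e=(u,v)$ if $\pi_{e,u}(L(u))=\pi_{e,v}(L(v))$.

▶ **Theorem 11** ([14], as stated in [8, Theorem 2.1]). *For all $\zeta,\gamma>0$ there are integers $n,n'$, and an integer $m$ depending only on $\zeta$, such that it is NP-hard to distinguish YES instances, in which some labeling satisfies all edges, from NO instances, in which every labeling satisfies less than a $\zeta$ fraction of them. This holds for instances with the following properties:*

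- *For every $v$ and all $i\ne j$, a random edge $e$ at $v$ has $\pi_{e,v}(i)=\pi_{e,v}(j)$ with probability at most $\gamma$.*
- *Every preimage $\pi_{e,v}^{-1}(j)$ has at most $m$ elements.*
- *For every $\delta>0$, every set of $\delta|U|$ vertices spans at least a $\delta^2/2$ fraction of the edges.*

Call a family $b=(b_v)_{v\in U}$ of vectors in $\mathbb R^n$ *consistent* if
$$\sum_{i\in\pi_{e,u}^{-1}(j)}b_u(i)=\sum_{i\in\pi_{e,v}^{-1}(j)}b_v(i)\qquad\text{for every edge }e=(u,v)\text{ and every }j\in[n'].$$
The next lemma is the decoding argument of [8, 14]. Appendix B proves it in the form we need.

▶ **Lemma 12.** *For every $\delta\in(0,1)$ one can choose $\zeta$ and $\gamma$ so that the following holds in NO instances. If $b$ is consistent and $\mathbb E_v\|b_v\|_2^2\le1$, then $\|b_v\|_\infty\le\delta$ for all but at most a $\delta$ fraction of the vertices.*

### 5.2 The Reduction

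Set $q\triangleq\min\{k,T^2\}$ and $\beta\triangleq\lceil202\,T^3e^{T^2/2}\rceil$. Then, using (3) for the last estimate,

$$\beta\ge2T^2,\qquad\beta\ge4e^3T^3/\varphi(T),\qquad\beta/(\chi-1)=O(T^{-2}).\tag{4}$$

Fix $\delta>0$ so small that $3qT^2\delta\le T^{-4}$ and $q^{3/2}\sqrt\delta\le\varphi(T)/(2e^3T)$. Take an instance with the parameters of Lemma 12. All these parameters depend only on $\chi$ and $k$.

Let $\Omega\triangleq U\times[q]^n$. Inner products and norms of functions are taken under the uniform probability measure. Let $\mathcal L$ be the span of the functions
$$(v,x)\mapsto\sum_{i=1}^nb_v(i)\,\psi(x_i),$$
where $b$ is consistent and $\psi:[q]\to\mathbb R$ has mean zero. Let $\Pi_1$ be the orthogonal projection onto $\mathcal L$, and let $\Pi_0$ be the orthogonal projection onto the functions that depend only on $v$. These two spaces are orthogonal. Define
$$M\triangleq T^2\Pi_1-\Pi_0-\beta\,(I-\Pi_0-\Pi_1).$$
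This is a rational symmetric matrix, computable in polynomial time by linear algebra, and $M\succeq-\beta I$.

Our graph has vertex set $[\chi]\times\Omega$. For $a<a'$ and all $\omega,\omega'\in\Omega$, we join $(a,\omega)$ to $(a',\omega')$ by an edge of signed weight $M_{\omega,\omega'}/\big(|\Omega|\binom\chi2\big)$. The first coordinate is a proper $\chi$-coloring.

Given a clustering $\mathcal C$, let $f_j^a:\Omega\to\{0,1\}$ be the indicator of cluster $j$ within color class $a$. Then

$$W=\langle1,M1\rangle=-1,\qquad\mathrm{In}(\mathcal C)=\sum_j\mathbb E_{a\ne a'}\langle f_j^a,Mf_j^{a'}\rangle.\tag{5}$$

▶ **Lemma 13.** *In a YES instance, $\mathrm{OPT}_k\ge2T^2(1-1/q)$.*

**Proof.** Let $L$ satisfy all edges, and place $(a,v,x)$ in cluster $x_{L(v)}$. This uses $q\le k$ clusters. The standard basis vectors indexed by $L(v)$ form a consistent family. So $f_j^a$, which does not depend on $a$, equals $1/q$ plus a member of $\mathcal L$ of squared norm $(1-1/q)/q$. By (5), $\mathrm{In}(\mathcal C)=T^2(1-1/q)-1/q$. Hence $\mathrm{Corr}(\mathcal C)=2T^2(1-1/q)+1-2/q$, and $q\ge2$. ◀

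▶ **Lemma 14.** *In a NO instance, every $F:\Omega\to[0,1]$ satisfies $\langle F,MF\rangle\le T^{-4}$.*

**Proof.** Write $F=p+\ell+d$, where $p=\Pi_0F$ and $\ell=\Pi_1F$. A subscript $v$ denotes restriction to $\{v\}\times[q]^n$. Thus $p_v$ is a constant in $[0,1]$. With $z_v\triangleq\|\ell_v\|$, we have
$$\langle F,MF\rangle=\mathbb E_v\Delta_v,\qquad\Delta_v\triangleq T^2z_v^2-p_v^2-\beta\|d_v\|^2.$$
From $\ell_v=(F_v-p_v)-d_v$ we get $z_v^2\le2+2\|d_v\|^2$. By (4), $\Delta_v\le2T^2$ for every $v$.

Let $\psi_1,\dots,\psi_{q-1}$ be an orthonormal basis of the mean-zero functions on $[q]$, so that $|\psi_s|\le\sqrt q$. Write $\ell_v(x)=\sum_{s,i}b_v^s(i)\psi_s(x_i)$. Each family $b^s$ is consistent, and $\sum_s\mathbb E_v\|b^s_v\|_2^2=\|\ell\|^2\le1$. Call $v$ *flat* if $|b^s_v(i)|\le\delta$ for all $s$ and $i$. By Lemma 12, at most a $q\delta$ fraction of the vertices are not flat.

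We claim that $\Delta_v\le T^2\delta$ for every flat $v$. This is clear if $z_v^2\le\delta$ or $p_v\ge Tz_v$. Otherwise let $\theta\triangleq p_v/z_v\in[0,T)$ and $Q\triangleq-\ell_v/z_v$. Since $F\ge0$, we have $d_v\ge z_v(Q-\theta)$ pointwise. Therefore

$$\|d_v\|^2\ge z_v^2\,T^{-2}\Pr[Q>\theta+1/T].\tag{6}$$

A standard normal variable exceeds $\theta+1/T$ with probability at least $\varphi(\theta+2/T)/T\ge\varphi(\theta)/(e^3T)$. The variable $Q$ has variance 1 and is a sum of independent centered terms, each bounded by $q^{3/2}\delta/z_v\le q^{3/2}\sqrt\delta$. By the Berry–Esseen theorem, its distribution function is within $q^{3/2}\sqrt\delta$ of the normal one. Our choice of $\delta$ now gives
$$\Pr[Q>\theta+1/T]\ge\frac{\varphi(\theta)}{2e^3T}=\frac{\varphi(T)\,e^{(T^2-\theta^2)/2}}{2e^3T}\ge\frac{\varphi(T)(T^2-\theta^2)}{4e^3T}.$$
Together with (4) and (6), this yields $\beta\|d_v\|^2\ge z_v^2(T^2-\theta^2)=T^2z_v^2-p_v^2$. Thus $\Delta_v\le0$, which proves the claim.

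Averaging over $v$ gives $\langle F,MF\rangle\le T^2\delta+2T^2q\delta\le T^{-4}$. ◀

**Proof of Theorem 2, part 2.** Consider a NO instance and a clustering $\mathcal C'$ with at most $T^2$ clusters. Let $F_j\triangleq\mathbb E_af_j^a$. By Lemma 14 and $M\succeq-\beta I$,
$$\mathbb E_{a\ne a'}\langle f_j^a,Mf_j^{a'}\rangle=\frac{\chi\langle F_j,MF_j\rangle-\mathbb E_a\langle f_j^a,Mf_j^a\rangle}{\chi-1}\le\frac2{T^4}+\frac\beta{\chi-1}\mathbb E_a\|f_j^a\|^2.$$
For each $a$ we have $\sum_j\|f_j^a\|^2=1$. Summing over $j$ and using (4) and (5) gives $\mathrm{In}(\mathcal C')\le O(T^{-2})$.

Now let $\mathcal C$ be any clustering. Give each cluster an independent uniform label in $[T^2]$, and merge clusters with equal labels to form $\mathcal C'$. Then

$$\mathbb E[\mathrm{In}(\mathcal C')]=(1-T^{-2})\,\mathrm{In}(\mathcal C)+T^{-2}W.\tag{7}$$

Since $W=-1$, we conclude that $\mathrm{In}(\mathcal C)\le O(T^{-2})$ and $\mathrm{Corr}(\mathcal C)\le1+O(T^{-2})$.

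By Lemma 13, it is NP-hard to distinguish two cases whose optima differ by a factor of at least
$$\frac{2T^2(1-1/q)}{1+O(T^{-2})}\ge2T^2(1-1/k)-O(1)\ge\Lambda-O(1).$$
Here we used $1/q\le1/k+T^{-2}$ and (3). ◀

▶ **Remark 15.** For bipartite graphs, known results limit the room above 0.297. Let $A$ be positive semi-definite with entries summing to zero, and consider maximizing $\sum_{j=1}^k\mathbf 1_{S_j}^TA\mathbf 1_{S_j}$ over partitions into $k\ge3$ parts. By [17] and the propeller theorem [15, 20], this is Unique-Games-hard to approximate within any factor smaller than $\frac{8\pi}9(1-1/k)$.

Use $A$ as the signed weight matrix of a bipartite graph. Then $W=0$, and by Cauchy–Schwarz $\mathrm{OPT}_k$ is twice the above maximum. Random merging as in (7) gives $(1-1/k)\mathrm{OPT}_\infty\le\mathrm{OPT}_k\le\mathrm{OPT}_\infty$. Taking $k$ large shows that every constant factor above $9/(8\pi)\approx0.358$ is Unique-Games-hard for bipartite MaxCorr.

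## A Analysis of Algorithm 1: Proof of Lemma 8

**An auxiliary function.** Consider the entire function
$$\Psi(z)\triangleq-\frac1\pi\cos\Big(\pi\sqrt{\tfrac14+z}\Big)=z\prod_{j\ge1}\Big(1-\frac z{j(j+1)}\Big).$$
The second form follows from the product formula for the cosine and $\Psi'(0)=1$. Comparing coefficients in the equation $(1+4z)\Psi''+2\Psi'+\pi^2\Psi=0$ gives
$$\Psi(z)=z-z^2+\kappa z^3-\nu z^4+\tau(z),\qquad\kappa=2-\tfrac{\pi^2}6<0.3551,\qquad\nu=5-\tfrac{\pi^2}2<0.0652,$$
where $\tau$ has only terms of degree at least 5. By the product form, the coefficients of $\Psi$ alternate in sign. So the absolute values of the coefficients of $\tau$ sum to
$$-\Psi(-1)-2-\kappa-\nu=\frac{\cosh(\pi\sqrt3/2)}\pi-2-\kappa-\nu<2.4282-2.4202=0.008.$$

We will find a series $\xi(x)$ such that $a\triangleq\xi+2x$ and $b\triangleq\xi-x$ satisfy

$$\Psi(a)+2\Psi(b)=0,\tag{8}$$

and then take $\rho\triangleq\pi\Psi(a)$.

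**Solving (8).** Let $r_0\triangleq2/15$. On real power series use the submultiplicative norm $\|\sum_nc_nx^n\|\triangleq\sum_n|c_n|r_0^n$. Let $\mathcal B$ be the set of series
$$\xi=2x^2+\mu,\qquad\mu=-2\kappa x^3+\eta,$$
where $\eta$ has only terms of degree at least 4 and $\|\eta\|\le25\cdot10^{-5}$. Every $\xi\in\mathcal B$ satisfies

$$\|\mu\|\le0.002,\qquad\|\xi\|\le0.0376,\qquad\|a\|\le0.305,\qquad\|b\|\le0.171.\tag{9}$$

In particular, $\|\tau(a)\|$ and $\|\tau(b)\|$ are at most $0.008\cdot0.305^5<2.2\cdot10^{-5}$.

Define $\Phi(\xi)\triangleq\xi-\frac13(\Psi(a)+2\Psi(b))$. Expanding the powers of $a$ and $b$ gives
$$\Phi(\xi)=\xi^2+2x^2-\kappa(\xi^3+6\xi x^2+2x^3)+\nu(\xi^4+12\xi^2x^2+8\xi x^3+6x^4)-\tfrac13(\tau(a)+2\tau(b)).$$
Substitute $\xi=2x^2+\mu$ in the terms $\xi^2$ and $6\kappa\xi x^2$. We find that $\Phi(\xi)-2x^2+2\kappa x^3$ equals
$$(10-\pi^2)x^4+(\pi^2-8)x^2\mu+\mu^2-\kappa\xi^3+\nu(\xi^4+12\xi^2x^2+8\xi x^3)-\tfrac13(\tau(a)+2\tau(b)).$$
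This series has only terms of degree at least 4. Bounding its six summands in order by (9), its norm is at most
$$(4.2+6.7+0.4+1.9+6.7+2.2)\cdot10^{-5}<25\cdot10^{-5}.$$
Thus $\Phi$ maps $\mathcal B$ into itself.

Every monomial of $\Phi$ has total degree at least two in $\xi$ and $x$. So if two members of $\mathcal B$ agree below degree $n$, their images agree below degree $n+1$. The iterates of $\Phi$ therefore converge coefficientwise to a fixed point $\xi$. It lies in $\mathcal B$, which is closed under coefficientwise limits. This $\xi$ satisfies (8) as a formal identity, and by absolute convergence also at every $|x|\le r_0$.

**The series inverts $P$.** Let $x\in[-r_0,r_0]$. Then $a(x)\ge-2r_0+2r_0^2-0.002>-1/4$. With (9), this shows that both $a(x)$ and $b(x)$ lie in $[-1/4,3/4]$. By the definition of $\rho$ and by (8),
$$-\rho=\cos\Big(\pi\sqrt{\tfrac14+a}\Big),\qquad\frac\rho2=\cos\Big(\pi\sqrt{\tfrac14+b}\Big),$$
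and both angles belong to $[0,\pi]$. Hence $|\rho(x)|\le1$ and
$$P(\rho(x))=\tfrac13+\tfrac34(a-b)=\tfrac13+\tfrac94x.$$

**The coefficients.** By (8), $\rho/(2\pi)=\frac13(\Psi(a)-\Psi(b))$, which expands to
$$x-(2\xi x+x^2)+3\kappa(\xi^2x+\xi x^2+x^3)-\nu(4\xi^3x+6\xi^2x^2+12\xi x^3+5x^4)+\tfrac13(\tau(a)-\tau(b)).$$
This equals $x-x^2-(4-3\kappa)x^3+(10\kappa-5\nu)x^4+R$, where
$$R=-2x\eta+3\kappa\xi^2x+3\kappa\mu x^2-\nu(4\xi^3x+6\xi^2x^2+12\xi x^3)+\tfrac13(\tau(a)-\tau(b)).$$
Note that $4-3\kappa=\pi^2/2-2$ and $10\kappa-5\nu=5\pi^2/6-5$, as claimed. The series $R$ has only terms of degree at least 5. Bounding its five summands in order by (9),
$$\|R\|\le(6.7+20.1+3.8+8.2+2.2)\cdot10^{-5}=41\cdot10^{-5}<10r_0^5.$$
For $r\le r_0$ we conclude that $\sum_n|R_n|r^n\le(r/r_0)^5\|R\|\le10r^5$. ◀

## B Decoding a Labeling: Proof of Lemma 12

Set $\zeta\triangleq\delta^8/1024$, which determines $m$. Then set $N\triangleq32m^2/\delta^3$ and $\gamma\triangleq\delta^2/(16N^2)$.

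Suppose the conclusion fails. By Markov's inequality, the set $U'$ of vertices with $\|b_v\|_\infty>\delta$ and $\|b_v\|_2^2\le2/\delta$ has size at least $\delta|U|/2$. It therefore spans at least a $\delta^2/8$ fraction of the edges. For $v\in U'$ define
$$S_v\triangleq\{i:|b_v(i)|\ge\delta/2\},\qquad S'_v\triangleq\{i:|b_v(i)|\ge\delta/(4m)\}.$$
Then $1\le|S_v|\le8/\delta^3$ and $|S'_v|\le N$.

Call an edge $e$ inside $U'$ *good* if $\pi_{e,v}$ is injective on $S'_v$ for both endpoints $v$. At each $v\in U'$, injectivity fails for at most a $\gamma N^2/2$ fraction of the incident edges. So at least a $\delta^2/8-\gamma N^2=\delta^2/16$ fraction of all edges are good.

Let $e=(u,v)$ be good. Choose $i$ with $|b_u(i)|>\delta$, and let $j=\pi_{e,u}(i)$. The other preimages of $j$ at $u$ lie outside $S'_u$. Hence both sides of the consistency equation for $e$ and $j$ exceed $3\delta/4$ in absolute value. At $v$, the preimages outside $S'_v$ contribute at most $\delta/4$, and at most one preimage lies in $S'_v$. Thus some preimage of $j$ lies in $S_v$.

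Label each $v\in U'$ independently by a uniform element of $S_v$, and label the other vertices arbitrarily. Each good edge is satisfied with probability at least $(\delta^3/8)^2$. The expected fraction of satisfied edges is therefore at least $\zeta$, which is impossible in a NO instance. ◀

## C Numerical Precision

We have $\mathrm{OPT}_k\ge\max_{(u,v)\in E}|A_{u,v}|$. To see this, take a uniformly random partition into two clusters, conditioned on classifying a heaviest edge correctly. Every other edge contributes zero in expectation. It therefore suffices to realize each edge's collision probability up to a sufficiently small inverse polynomial error.

The matrices $X$ and $Z$ can be computed to any inverse polynomial accuracy in polynomial time. Replace $X$ by $(1-\varepsilon)X+\varepsilon I$, so that its off-diagonal entries have absolute value at most $1-\varepsilon$. Truncating $f$ after $O(\varepsilon^{-1}\log(1/\varepsilon))$ terms does not increase its cost, and changes $f(X_{u,v})$ by at most $\varepsilon$ on each edge.

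The remaining coefficients are computed by the iteration of Appendix A, or by power series arithmetic from the Hermite coefficients of the piecewise linear functions $h$ and $g$. Finally, $\arcsin$ and $P$ are Hölder continuous. Taking $\varepsilon$ inverse polynomial, the total loss is absorbed by the rounding down in Tables 1 and 2, and by the constant $C$ in Theorem 2.
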